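\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem,booktabs,tabularx}
\usepackage[hidelinks]{hyperref}
\setlist{leftmargin=*,topsep=2pt,itemsep=2pt}
\newcolumntype{Y}{>{\raggedright\arraybackslash}X}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathcal C}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\sgn}{sgn}

\title{A Critical Dimension for Ordering Effects in Constrained Decisions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
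Yi bounds the excess loss of a constrained decision system from below by projecting the ideal prediction onto the constraints one after another. The bound is the sum of the step penalties and a final interaction term, and it depends on the order. We ask whether some order always recovers a fixed fraction of the unavoidable loss, however many constraints there are. For quadratic loss and convex constraints in $\R^d$, the answer is yes if and only if
\[
d\le4 .
\]
In every dimension $d\ge5$, the worst-case fraction for $m$ constraints has order $1/\log m$. Greedy and random orders suffer this logarithmic loss already in the plane. The order that avoids it in four dimensions is built adaptively along a space-filling curve.
\end{abstract}

\section{Introduction}

\paragraph{Motivation.}
Yi~\cite{Yi} splits the cost of two operational constraints into three terms. The ideal prediction is projected onto an order-feasible set at cost $g_2$. The result is projected onto a latency-feasible set at cost $g_1$. The remaining divergence to the intersection is the interaction $g_{12}$. Their sum is reported as a lower bound on excess loss.

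A remark in~\cite{Yi} identifies this sum with the smallest feasible excess loss, but the two can differ. Take squared loss on the line, ideal prediction $0$, and constraints $[1,\infty)$ and $[2,\infty)$. The unavoidable loss is $4$. One order reports $2$ and the other reports $4$. With $m$ equally spaced half-lines, a poor order reports only a fraction $1/m$. Every order gives a valid bound, so the analyst may choose the best one.

\paragraph{Scope.}
We treat quadratic potentials, which include the Brier score and all Mahalanobis losses. The constraints are arbitrary closed convex sets with a common point.

\paragraph{Goal.}
We determine the dimensions in which the best order recovers a fraction of the loss that does not deteriorate with the number of constraints.

\paragraph{Contributions.}
\begin{itemize}
\item A \emph{rearrangement theorem}: in dimension at most four, some order recovers an absolute fraction of the loss.
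\item A \emph{five-dimensional obstruction} in which every order recovers only $O(1/\log m)$. An elementary bound shows that this rate is exact.
\item A \emph{separation} of the best order from greedy and random orders in dimensions two, three and four.
\end{itemize}

\section{Setup: Constraints, Orders, and Totals}

After a linear change of variables, the Bregman divergence of a quadratic potential is $D_\Phi(p\Vert q)=|p-q|^2$. Write $\Pi_A$ for the nearest-point map onto a closed convex set $A$.

\begin{assumption}[Feasibility]\label{ass}
The sets $A_1,\dots,A_m\subset\R^d$ are closed and convex. Their intersection $\C$ is nonempty and does not contain the ideal prediction $p$.
\end{assumption}

A \emph{run} is a sequence of successive projections in which each member of the family is used at most once. Its \emph{energy} is the sum of its squared step lengths. A run is \emph{complete} if it uses every member.

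\begin{definition}[Reported total]
For a permutation $\sigma$, put $y_0=p$, $y_k=\Pi_{A_{\sigma(k)}}y_{k-1}$ and $\delta_k=|y_k-y_{k-1}|$. The reported total is
\[
G_\sigma=\sum_{k=1}^m\delta_k^2+\dist(y_m,\C)^2 .
\]
\end{definition}

For $m=2$ this is the sum $g_2+g_1+g_{12}$ of~\cite{Yi}.

\begin{definition}[Recoverable fraction]
With the infimum taken over all instances satisfying Assumption~\ref{ass},
\[
\kappa_d(m)=\inf\ \max_\sigma\ \frac{G_\sigma}{\dist(p,\C)^2}.
\]
\end{definition}

The \emph{greedy} order always selects an unused set farthest from the current point. We write $a\lesssim b$ for $a\le Kb$, where $K$ is an absolute constant unless stated otherwise. Balls $B(z,R)$ are closed.

\section{Projection Preliminaries}

\begin{lemma}[Pythagorean inequality with an error term]\label{lem:step}
Let $y'=\Pi_Ay$ and $\delta=|y-y'|$. For every point $z$,
\[
|y'-z|^2\ \le\ |y-z|^2-\delta^2+2\delta\dist(z,A)\ \le\ |y-z|^2+\dist(z,A)^2 .
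\]
\end{lemma}

\begin{proof}
Expand $|y-z|^2=|y'-z|^2+\delta^2+2\ip{y-y'}{y'-z}$. Since $\ip{y-y'}{y'-\Pi_Az}\ge0$, the inner product in the expansion is at least $-\delta\dist(z,A)$.
\end{proof}

In particular, a run never moves away from a point common to all the sets. This fact is classical~\cite{GPR}. Summing with $z=\Pi_\C p$ gives Yi's bound in the present setting:
\[
G_\sigma\le\dist(p,\C)^2 .
\]

\section{Main Result: The Critical Dimension Is Four}

\begin{theorem}[Critical dimension]\label{thm:main}
There are absolute constants $c,K>0$ such that, for all $m\ge2$:
\begin{enumerate}[label=(\roman*)]
\item if $d\le4$, then $\kappa_d(m)\ge c$;
\item if $d\ge5$, then $\displaystyle\frac1{1+4\log_2m}\le\kappa_d(m)\le\frac K{\log m}$.
\end{enumerate}
\end{theorem}

An instance can be embedded in any higher dimension, so $\kappa_d(m)$ is nonincreasing in $d$. We prove (i) for $d=4$ in Section~\ref{sec:proof}, and the upper bound in (ii) for $d=5$ in Section~\ref{sec:horn}. The remaining inequality is elementary and does not involve the dimension.

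\begin{proof}[Proof of the lower bound in (ii)]
Use the greedy order. Every set used after time $j$ is within $\delta_{j+1}$ of $y_j$. Lemma~\ref{lem:step} with $z=y_j$ therefore gives
\[
|y_k-y_j|^2\le(k-j)\,\delta_{j+1}^2\qquad(k>j).
\]
Let $J=\lfloor\log_2m\rfloor$. For $1\le i\le J$, let $E_i$ be the sum of $\delta_k^2$ over $2^{i-1}\le k<2^i$, and let $j_i+1$ minimize $\delta_k$ in this range. Put $j_{J+1}=m$. Then $j_1=0$ and $j_{i+1}\le2^{i+1}$, so $|y_{j_{i+1}}-y_{j_i}|^2\le4E_i$. By the Cauchy--Schwarz inequality,
\[
\dist(p,\C)\le2\sum_i\sqrt{E_i}+\dist(y_m,\C)\le\sqrt{(4J+1)\,G_\sigma}.\qedhere
\]
\end{proof}

\begin{proposition}[Standard orders fail in the plane]\label{prop:plane}
For every $m\ge2$ there is an instance in $\R^2$ with $\dist(p,\C)=1$ in which the greedy order has $G_\sigma\lesssim1/\log m$ and a uniformly random order has $\mathbb E\,G_\sigma\lesssim1/\log m$.
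\end{proposition}

\begin{remark}[Forecasting]
Probability forecasts on $n$ outcomes form a simplex of dimension $n-1$. Our examples are compact, so they can be scaled to fit inside it. Under the Brier score, a fixed fraction is therefore always recoverable with five outcomes, but not with six.
\end{remark}

\begin{remark}[Interpretation]
The following count is only a guide to the proof. If every order reports little, the troublesome sets extend in two directions: toward a feasible point, and sideways. They can then be visited along surfaces of dimension $d-2$. Arbitrary finite subsets of a cube can be toured with a bounded sum of squared steps exactly when the cube has dimension at most two. The difficulty at $d=4$ is that a projection chooses its own landing point, so the run need not follow the intended tour.
\end{remark}

\section{Related Work}

\paragraph{Displacement and squared steps.}
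Sakai~\cite{Sakai} bounded squared displacement by a multiple of the energy for quasi-periodic products of projections onto finitely many subspaces. Kirchheim, Kopeck\'a and M\"uller~\cite{KKM} showed that, for a fixed number of lines, orbits of small energy have small diameter. These are the closest results we know. Their bounds depend on the number of sets or on the quasi-period. Other moments of the step lengths are studied in~\cite{GT,BT}. We have not found earlier work on the best order with a constant uniform in the number of sets.

\paragraph{Greedy and random orders.}
Borodin and Kopeck\'a~\cite{BK} study convergence of remote projections onto convex sets. Tsipory et al.~\cite{Tsipory} compare single-pass greedy and random orders for affine constraints. Last-iterate rates for random projections are proved in~\cite{Attia,SK}. These works concern convergence and residual infeasibility. The comparison with earlier iterates used above is a standard device in last-iterate analysis~\cite{SZ}.

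\paragraph{Space-filling tours.}
Every finite subset of a square has a tour with bounded sum of squared edge lengths~\cite{Newman,BM}. Ordering points along the Sierpi\'nski curve~\cite{Sagan} is the heuristic of Platzman and Bartholdi~\cite{PB}. We also need line integrals along that curve, at the exponent where Young's estimate~\cite{Young} fails. They are controlled because the curve retraces its branches. See Z\"ust~\cite{Zust} for the relation between such cancellation and maps that factor through trees.

\paragraph{Positioning.}
Table~\ref{tab} compares the settings.

\begin{table}[ht]
\centering\small
\caption{The present result and the closest earlier work.}\label{tab}
\begin{tabularx}{\linewidth}{@{}lYYY@{}}
\toprule
\textbf{Work}&\textbf{Constraints}&\textbf{Order}&\textbf{Conclusion}\\
\midrule
\cite{Yi}&Two convex sets&Prescribed&The total is a lower bound\\
\cite{Sakai,KKM}&A fixed number of subspaces or lines&Quasi-periodic or arbitrary&Energy controls displacement\\
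\cite{Tsipory,Attia,SK}&Affine or convex sets&Greedy or random&Rates for residuals\\
This paper&Any number of convex sets&Best single pass&A fixed fraction exactly when $d\le4$\\
\bottomrule
\end{tabularx}
\end{table}

\section{Worked Example: A Horn in Five Dimensions}\label{sec:horn}

\paragraph{Constraints.}
Fix $N\ge2$ and put $f(t)=e^{-N}(e^{Nt}-1)/(2N)$. On $[0,1]$,
\[
0<f'\le\tfrac12,\qquad f\le f'/N,\qquad f(t)\le t/2 .
\]
For a unit vector $v\in\R^{d-1}$, define the compact convex set
\[
A(v)=\{(t,sv):0\le t\le1,\ f(t)\le s\le1\}.
\]
Sets with different $v$ meet only at the origin. We take $p=(1,0)$, so the unavoidable loss is $1$.

\begin{lemma}[Long tours report little]\label{lem:horn}
Apply the sets $A(v_1),\dots,A(v_m)$ in this order. If
\[
Q:=\sum_{k=2}^m|v_k-v_{k-1}|^2>32Ne^{2N},
\]
then the reported total is at most $9/N$.
\end{lemma}

\begin{proof}
Consider projecting $(t,x)$ onto $A(v)$, where $0<t\le1$ and $|x|\le f(t)$. Put $\gamma=f(t)-\ip xv\in[0,2f(t)]$. The nearest point to $(t,\ip xv)$ in the epigraph of $f$ is $(t',f(t'))$, where
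\[
t-t'=\lambda f'(t'),\qquad\lambda=f(t')-\ip xv\in[0,\gamma].
\]
Thus $0\le t-t'\le f(t)\le\min\{t/2,1/(2N)\}$. Hence $(t',f(t')v)$ belongs to $A(v)$ and is the required projection. Also $\gamma=\lambda+f(t)-f(t')\le2\lambda$ and $f'(t')\ge f'(t)/2$. It follows that $t-t'\ge\gamma f'(t)/4$.

The iterates are therefore $y_k=(t_k,f(t_k)v_k)$, with $t_k$ positive and nonincreasing. For $k\ge2$ we have $\gamma=f(t_{k-1})|v_k-v_{k-1}|^2/2$, so
\begin{equation}\label{eq:drop}
t_{k-1}-t_k\ge\tfrac18f(t_{k-1})f'(t_{k-1})\,|v_k-v_{k-1}|^2 .
\end{equation}
Comparing with the point $(t_{k-1},f(t_{k-1})v_k)\in A(v_k)$ gives
\[
\delta_k^2\le f(t_{k-1})^2|v_k-v_{k-1}|^2\le\frac8N(t_{k-1}-t_k).
\]
Since $\delta_1\le f(1)$, the energy is at most $8/N+1/(4N^2)$.

For $t\ge1/N$ we have $f(t)f'(t)\ge e^{-2N}/(4N)$. If $t_m\ge1/N$, summing \eqref{eq:drop} would give $1\ge e^{-2N}Q/(32N)>1$. Thus $t_m<1/N$, and the interaction term is at most $5/(4N^2)$.
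\end{proof}

In both applications take $N=(\log m)/7$, so that $32Ne^{2N}=o(m^{1/3})$. Bounded values of $m$ are absorbed into the constants.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}(ii)]
For $d=5$, choose $m$ points on the sphere $S^3$ at pairwise distances $\gtrsim m^{-1/3}$. Every order has $Q\gtrsim m^{1/3}$, so Lemma~\ref{lem:horn} applies to every order.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:plane}]
For $d=2$, take $\lfloor m/2\rfloor$ copies of $A(1)$ and $\lceil m/2\rceil$ copies of $A(-1)$. The greedy order alternates while both kinds remain, so $Q\gtrsim m$. A random order has fewer than $\sqrt m$ sign changes with probability at most $2m^{\sqrt m}/\binom m{\lfloor m/2\rfloor}$, which is exponentially small. Outside this event Lemma~\ref{lem:horn} applies. On this event $G_\sigma\le1$.
\end{proof}

\section{Proof Details}\label{sec:proof}

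We prove Theorem~\ref{thm:main}(i). The main step is Proposition~\ref{prop:sweep}, which uses up any family of sets crossing a small planar patch while barely approaching their common point. Section~\ref{sec:reduce} reduces the theorem to that case.

\subsection{A Space-Filling Curve with Cancellation}

\begin{lemma}[Curve lemma]\label{lem:curve}
Let $\mathcal T\subset\R^4$ be a right isosceles triangle and let $S=144(\diam\mathcal T)^2$. There is a surjection $H:[0,S]\to\mathcal T$ such that $|H(s)-H(t)|\le\sqrt{|s-t|}$ and the following holds. If $\beta:\mathcal T\to\R^4$ is $\Lambda$-Lipschitz, $s_0\le\dots\le s_n$, and $h_i=H(s_i)$, then
\[
\Big|\sum_{i<n}\ip{\beta(h_i)}{h_{i+1}-h_i}-\ip{\beta(h_0)}{h_n-h_0}\Big|\le\Lambda(s_n-s_0).
\]
\end{lemma}

\begin{proof}
Let the hypotenuse run from $a$ to $b$, with midpoint $o$, and let $c$ be the apex. Split $\mathcal T$ into four half-size copies whose oriented hypotenuses are
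\[
a\to o,\qquad o\to c,\qquad c\to o,\qquad o\to b.
\]
Assign them to the four quarters of $[0,S]$ and repeat. This defines the Sierpi\'nski curve $H$. It maps each $4$-adic subinterval $I$ onto a triangle with hypotenuse of length $\sqrt{|I|}/12$, and it maps the ends of $I$ to the ends of that hypotenuse.

Let $W(I)$ be the line integral of $\beta$ along this hypotenuse. The segments $o\to c$ and $c\to o$ cancel, so $W$ is additive under subdivision. It therefore extends additively to intervals $[s,t]$ with $4$-adic endpoints.

Such an interval splits into $4$-adic intervals with at most six of each length. Their hypotenuses form a path from $H(s)$ to $H(t)$ of length at most $\sqrt{t-s}$. This gives the H\"older bound, and also
\[
\big|W([s,t])-\ip{\beta(H(s))}{H(t)-H(s)}\big|\le\tfrac12\Lambda(t-s).
\]
Apply this to each $[s_i,s_{i+1}]$ and to $[s_0,s_n]$, and use additivity. General parameters follow by continuity.
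\end{proof}

\subsection{Sets That Cross a Small Patch}

Write $\hat x=x/|x|$, and write $\angle(x,x')$ for the angle between nonzero vectors. Fix a unit vector $\xi\in\R^4$ and put $P=\{x:\ip x\xi=1\}$. Since $P$ lies outside the open unit ball,
\begin{equation}\label{eq:angle}
|\hat z-\hat z'|\le\angle(z,z')\le|z-z'|\qquad(z,z'\in P).
\end{equation}

Call a closed convex set $A$ \emph{rooted} if it contains $0$ and a designated point $2q_A$ with $q_A\in P$. For such a set, $z\in A\cap P$ implies $\hat z\in A$. Moreover, every $x\in A$ with $|x|\le\frac12$ can be written as
\begin{equation}\label{eq:section}
x=x_1q_A+(2-x_1)(a-q_A),\qquad x_1=\ip x\xi,\quad a\in A\cap P.
\end{equation}
Indeed, take $a=\big(x+(1-x_1)\,2q_A\big)/(2-x_1)$.

\begin{proposition}[Sweep]\label{prop:sweep}
Fix $M\ge1$, and let $w>0$ be sufficiently small in terms of $M$. Let $u$ be a linear form of norm at most $2$ such that $Z=P\cap\ker u$ is a two-dimensional plane, and let $z_*\in Z$. Consider a finite family of rooted sets. Suppose that each member $A$ contains two points $a_A\pm wb_A$, where
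\begin{gather*}
a_A\in Z,\qquad b_A\perp\xi,\qquad u(b_A)=1,\qquad|b_A|\le2,\\
|a_A-z_*|\le Mw,\qquad|q_A-z_*|\le Mw.
\end{gather*}
If $\frac13\le|y|\le\frac12$ and $\angle(y,z_*)\le Mw$, then some complete run from $y$ ends at a point $y'$ with
\[
|y|-|y'|\lesssim w^2,\qquad\angle(y,y')\lesssim w .
\]
The implied constants depend only on $M$.
\end{proposition}

Until the end of Section~\ref{sec:analysis}, constants may depend on $M$. We call $Z_A=A\cap Z$ the \emph{slice} of $A$.

We may assume that every slice has positive diameter. To arrange this, replace each set by its closed $\varepsilon$-neighborhood, which preserves the hypotheses. Each projection changes by at most $\varepsilon$, and there are finitely many orders. The conclusion therefore passes to the limit $\varepsilon\to0$.

The run will be steered by an auxiliary point $z\in Z$, the \emph{guide}. A set $A$ is \emph{safe} for $(y,z)$ if
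\[
\dist(y,A)\ge3\dist(\hat z,A).
\]
In particular, $A$ is safe whenever $z\in Z_A$.

\begin{lemma}[Safe steps]\label{lem:safe}
Suppose that $0<|y|\le\frac12$, that $\phi=\angle(y,z)\le\frac12$, and that $A$ is safe. Then $y'=\Pi_Ay$ is nonzero, and $\phi'=\angle(y',z)$ satisfies
\[
\phi^2-\phi'^2\ \ge\ \tfrac23|y-y'|^2+\big(|y|-|y'|\big)\ \ge\ 0 .
\]
\end{lemma}

\begin{proof}
Put $r=|y|$, $\chi=2-2\cos\phi\le\frac14$ and $\delta=|y-y'|$. Then $|y-\hat z|^2=(1-r)^2+r\chi<1$. By Lemma~\ref{lem:step}, the step lowers this quantity by at least $\delta^2/3$. Thus $y'\ne0$.

Define $r'$ and $\chi'$ in the same way. Since $0\in A$, we have $r'\le r$. Rearranging gives
\[
r'(\chi-\chi')\ge\tfrac13\delta^2+(r-r')(2-r-r'-\chi)\ge\tfrac13\delta^2+\tfrac34(r-r').
\]
Hence $\phi'\le\phi$. Finally, use $r'\le\frac12$ and $\phi^2-\phi'^2\ge\chi-\chi'$.
\end{proof}

The next lemma shows that a nearby set with a small slice determines the direction from the guide to the current point. Let $F_A=\operatorname{span}(a_A,b_A)$. Let $\tau_A\in F_A$ be the normalized component of $b_A$ orthogonal to $a_A$. Then $u(\tau_A)\ge\frac12$. For $0<\phi=\angle(y,z)<\pi$, define the unit vector $\tau(y,z)\perp z$ by
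\[
\hat y=\cos\phi\,\hat z+\sin\phi\,\tau(y,z).
\]

\begin{lemma}[Alignment]\label{lem:align}
Let $\frac14\le|y|\le\frac12$, $z\in Z$ and $0<\phi=\angle(y,z)\le\frac12$. Suppose that $Z_A\subset B(z,R)$ with $R\lesssim w$. Put $\theta=\dist(y,A)+R(1+\phi/w)$. Then:
\begin{enumerate}[label=(\alph*)]
\item $\phi\lesssim|u(y)|+\theta$;
\item if $u(y)\ne0$, then $|\tau(y,z)-\sgn(u(y))\,\tau_A|\lesssim\theta/\phi$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $a\in A\cap P$ and $t=u(a)$. A convex combination of $a$ and $a_A-\sgn(t)\,wb_A$ shows that
\[
a_A+\frac w{w+|t|}(a-a_A-tb_A)\in Z_A .
\]
Hence $\dist(a,F_A)\le2R(1+|u(a)|/w)$.

Apply this to the two points $a$ and $q_A$ in \eqref{eq:section}, with $x=\Pi_Ay$. We have
\[
|u(q_A)|\le2Mw,\qquad|u(a)|\lesssim|u(x)|+w,\qquad|u(x)|\le\phi+2\dist(y,A).
\]
Since $R\lesssim w$, it follows that $\dist(\hat y,F_A)\lesssim\theta$.

Write $\tau=\tau(y,z)$. By \eqref{eq:angle}, $|\hat z-\hat a_A|\le R$. Therefore $\dist(\tau,F_A)\lesssim\theta/\phi$ and $|\ip\tau{\hat a_A}|\le R$. So for some sign $\varsigma$,
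\[
\omega:=|\tau-\varsigma\tau_A|\lesssim\theta/\phi .
\]
If $\omega\ge\frac18$, then $\phi\lesssim\theta$ and both claims are immediate. Otherwise $\varsigma u(\tau)\ge\frac14$, and both follow from $u(y)=|y|\sin\phi\;u(\tau)$.
\end{proof}

\subsection{Construction of the Order}

Choose a right isosceles triangle in $Z$ of diameter $\lesssim w$ that contains $Z\cap B(z_*,Mw)$. Every slice meets it. Let $H:[0,S]\to Z$ be the curve from Lemma~\ref{lem:curve}, so that $S\lesssim w^2$.

\paragraph{Stops.}
The guide visits a sequence of stops, beginning at $H(0)$. At each stop we perform a \emph{purge}: while some unused set is safe, project onto a safe unused set that is farthest from the current point. The procedure ends as soon as all sets have been used.

\paragraph{Rounds.}
The moves of the guide are grouped into rounds. A round starts at a base point $h=H(s)$, after the purge there. At that time no unused slice meets $H([0,s])$. Let
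\[
R=\min_{A\text{ unused}}\ \sup_{x\in Z_A}|x-h|\ \in(0,\infty].
\]
This number can only increase during the round. The round proceeds as follows.
\begin{enumerate}
\item Set $\rho=\min\{R/2,\sqrt S\}$. No unused slice is contained in $B(h,\rho)$. By convexity, each unused slice that meets this ball also meets its boundary circle in $Z$. Choose one point of the circle from each such slice.
\item Visit the chosen points in circular order, and then go to $H(s+\rho^2)$.
\item Before each move, recompute $R$. If $\rho<\sqrt S$ and $R>4\rho$, return to step 1, keeping the base $h$ and the current position of the guide.
\end{enumerate}

Since $H([s,s+\rho^2]\cap[0,S])\subset B(h,\rho)$, completing the circle uses every set whose slice meets this part of the curve. This preserves the condition on base points. If $s+\rho^2\ge S$, all sets are used before the final move of step 2. The radii are bounded below because the slices have positive diameter, so the procedure terminates.

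Number the rounds from $0$. Let $h_n=H(s_n)$ be the base of round $n$, and let $\rho_n$ be its final radius. The construction has three properties.
\begin{enumerate}[label=(R\arabic*)]
\item Except in the last round, $s_{n+1}-s_n=\rho_n^2$. Thus $\sum_n\rho_n^2\le2S\lesssim w^2$.
\item In round $n$ the guide stays in $B(h_n,\rho_n)$ and travels a distance $\lesssim\rho_n$. Indeed, each attempt has length at most $(4+2\pi)\rho$, and a restart either doubles $\rho$ or sets it to $\sqrt S$.
\item Suppose that round $n$ is not the last. Whenever one of its moves leaves a stop $z$, some unused set has its slice inside $B(h_n,4\rho_n)\subset B(z,5\rho_n)$. Fix one such set and call it the \emph{anchor} of the stop.
\end{enumerate}

\subsection{Analysis of the Order}\label{sec:analysis}

By \emph{the angle} we mean the angle between the current point and the guide. Call a round \emph{regular} if, throughout it, the current point has norm at least $\frac14$ and the angle is at most $\frac12$.

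Let $V_n$ and $V_{n+1}$ be the angles at the start and end of round $n$. Let $D_n$ be the total decrease of the squared angle during its purges. By Lemma~\ref{lem:safe}, in a regular round $D_n$ bounds both the loss of norm and two thirds of the energy.

By \eqref{eq:angle}, a move changes the angle by at most its length. So (R2) shows that in a regular round all angles are at most $V_n+O(\rho_n)$, and that
\begin{equation}\label{eq:crude}
V_{n+1}^2+D_n\le V_n^2+O(V_n\rho_n+\rho_n^2).
\end{equation}
We cannot simply sum \eqref{eq:crude}, because $\sum\rho_n$ has no uniform bound. The next lemma supplies the cancellation. Put
\[
\mu_n=1+\frac1w\max_{i\le n}V_i,\qquad T_n=\mu_n^2\rho_n^2 .
\]

\begin{lemma}[Cancellation]\label{lem:calm}
There is a constant $\eta\in(0,1)$ with the following property. Suppose that rounds $a,\dots,b-1$ are regular and that none of them is the last round. Let $U=V_a$, and let $D$ and $T$ be the sums of $D_n$ and $T_n$ over these rounds. If $D+T\le\eta^2U^2$, then
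\[
|V_b-U|\le U/4,\qquad V_b^2+D/4\le U^2+O\big(U\sqrt T\big).
\]
\end{lemma}

\begin{proof}
The implied constants below do not depend on $\eta$, which we take sufficiently small. We use induction on $b$. The case $b=a$ is trivial. For $b>a$ we have $U>0$, and we may assume that $|V_n-U|\le U/4$ for $a\le n<b$.

Within round $n$, the squared angle differs from $V_n^2$ by at most $D_n+O(U\rho_n)=O(\eta U^2)$. Thus every angle in these rounds lies in $[U/2,2U]$. Put $\mu=1+U/w$, and note that $\mu\le\mu_n$ for $n\ge a$.

Index the moves of these rounds by $k$. Move $k$ goes from $z_k$ to $z_{k+1}$ while the current point is $y_k$. Write $\rho(k)$ for the final radius of its round.

\emph{Step 1: the sign of $u(y_k)$ is constant.}
The anchor of $z_k$ survived the purge there, so its distance from $y_k$ is at most $15\rho(k)$. Lemma~\ref{lem:align}(a) gives $U\lesssim|u(y_k)|+\eta U$. Hence $u(y_k)\ne0$.

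Suppose that consecutive moves $k$ and $k+1$ have opposite signs. Then some step $x\to x'$ of the purge at $z_{k+1}$ has $u(x)u(x')\le0$. If $\delta$ is its length, then $|u(x)|\le2\delta$.

The anchor $A$ of $z_{k+1}$ is unused throughout this purge. At $x$ it is either unsafe, or safe and no farther away than the selected set. Thus
\[
\dist(x,A)\le\max\{15\rho(k+1),\,\delta\}.
\]
Lemma~\ref{lem:align}(a) now gives
\[
U\lesssim\delta+\mu\rho(k+1)\lesssim\sqrt D+\sqrt T\le2\eta U,
\]
a contradiction. Let $\varsigma$ be the common sign.

\emph{Step 2: the directions lie near a Lipschitz field.}
Let $k\le l$, and let $A$ be the anchor of $z_l$. Its slice lies in $B(z_k,R')$, where $R'=|z_k-z_l|+5\rho(l)\lesssim w$. This set also survived the purge at $z_k$, so $\dist(y_k,A)\le3R'$. By Lemma~\ref{lem:align}(b),
\[
|\tau(y_k,z_k)-\varsigma\tau_A|\lesssim\mu R'/U .
\]
The same bound holds for $\tau(y_l,z_l)$. Put $g_k=\tau(y_k,z_k)/|z_k|$. Since $1/|z|$ is $1$-Lipschitz on $P$, for all $k$ and $l$ we obtain
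\[
|g_k-g_l|\le\Lambda\big(|z_k-z_l|+\rho(k)+\rho(l)\big),\qquad\text{where }\Lambda\lesssim\mu/U .
\]
Following McShane's extension formula~\cite{McShane}, define $\beta:Z\to\R^4$ coordinatewise by
\[
\beta^j(z)=\min_l\big\{g_l^j+\Lambda\big(|z-z_l|+\rho(l)\big)\big\}.
\]
This field is $2\Lambda$-Lipschitz, and $|\beta(z_k)-g_k|\le2\Lambda\rho(k)$. In particular, $|g_k-\beta(h_n)|\le4\Lambda\rho_n$ for every move $k$ of round $n$.

\emph{Step 3: summation along the curve.}
By (R2), then (R1) and Lemma~\ref{lem:curve},
\begin{align*}
\sum_k\ip{g_k}{z_{k+1}-z_k}
&=\sum_{n=a}^{b-1}\ip{\beta(h_n)}{h_{n+1}-h_n}+O\Big(\Lambda\sum_{n=a}^{b-1}\rho_n^2\Big)\\
&=\ip{\beta(h_a)}{h_b-h_a}+O(T/U)\ =\ O\big(\sqrt T\big).
\end{align*}
The last step uses $|\beta(h_a)|\le1+4\Lambda\rho_a\lesssim1$, $|h_b-h_a|\le\sqrt T$ and $\sqrt T\le U$.

Put $\phi_k=\angle(y_k,z_k)$ and $\phi_k^+=\angle(y_k,z_{k+1})$, and let $\phi_{k+1}$ be the angle after the purge at $z_{k+1}$. The function $z\mapsto\angle(y_k,z)$ has gradient $-g_k$ at $z_k$. On the segment $[z_k,z_{k+1}]$ it takes values in $[U/4,1]$, so its Hessian there is $O(1/U)$. Taylor's formula gives
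\[
\sum_k(\phi_k^+-\phi_k)=-\sum_k\ip{g_k}{z_{k+1}-z_k}+O(T/U)=O\big(\sqrt T\big).
\]
Telescoping yields
\[
V_b-U+X=O\big(\sqrt T\big),\qquad X:=\sum_k(\phi_k^+-\phi_{k+1}).
\]
Since all angles lie in $[U/2,2U]$, we have $D/(4U)\le X\le D/U$. Hence $|V_b-U|=O(\eta U)\le U/4$. Multiplying the last display by $V_b+U\in[U,3U]$ gives the second claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sweep}]
The initial angle is $O(w)$. By Lemma~\ref{lem:safe}, the first purge lowers the norm by $O(w^2)$ and leaves $V_0\lesssim w$.

Suppose that rounds $0,\dots,n-1$ are regular. Partition them into consecutive blocks. A block starting at round $a$ ends at the first round $b$ for which
\[
\sum_{i=a}^b(D_i+T_i)>\eta^2V_a^2,
\]
or at $b=n-1$ if there is no such round. Apply Lemma~\ref{lem:calm} to rounds $a,\dots,b-1$, and apply \eqref{eq:crude} to round $b$. With $D$ and $T$ now summed over the whole block, we get
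\[
V_{b+1}^2+D/4\le V_a^2+O\big(V_a\sqrt T+T\big).
\]
In every block except possibly the final one, $V_a\le\sqrt{D+T}/\eta$. The error term is then at most $D/8+O(T)$. In the final block it is at most $V_a^2+O(T)$. Summing over the blocks gives
\begin{equation}\label{eq:sum}
V_n^2+\sum_{i<n}D_i\ \lesssim\ w^2+\sum_{i<n}\mu_i^2\rho_i^2 .
\end{equation}
The same holds for every smaller $n$. Consequently
\[
\mu_n^2\lesssim1+\sum_{i<n}\mu_i^2\,\frac{\rho_i^2}{w^2}.
\]
By (R1) and the discrete Gr\"onwall inequality, $\mu_n\lesssim1$. So the left side of \eqref{eq:sum} is $O(w^2)$, uniformly in $n$.

It remains to check regularity. Round $n$ starts with angle $O(w)$, and the guide travels $O(w)$ in it. For small $w$, Lemma~\ref{lem:safe} therefore applies to each of its steps in turn, and \eqref{eq:crude} holds. All its angles are $O(w)$, and the total loss of norm through its end is $O(w^2)$. Thus round $n$ is regular.

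By induction every round is regular, and the norm falls by $O(w^2)$ in all. The final angle is $O(w)$, and the guide ends within $O(w)$ of $z_*$. This proves both conclusions.
\end{proof}

\subsection{Reduction to Sweeps}\label{sec:reduce}

Constants are absolute again. The \emph{width} of a rooted set is $\ell(A)=\diam(A\cap P)\in[0,\infty]$.

\begin{lemma}[Wide sets]\label{lem:wide}
Let $w>0$ be sufficiently small, and let $\frac25\le|y|\le\frac12$. Consider a finite family of rooted sets with
\[
|q_A-\xi|\le\tfrac12,\qquad\angle(y,q_A)\le30w,\qquad\ell(A)>w .
\]
Some complete run from $y$ lowers the norm by $O(w^2)$ and changes the direction by $O(w)$.
\end{lemma}

\begin{proof}
Extend $\xi$ to an orthonormal basis $\xi,\xi_1,\xi_2,\xi_3$. Each $A\cap P$ contains a segment of length $w/2$ starting at $q_A$. Its unit direction $v$ has $|\ip v{\xi_i}|>\frac12$ for some $i$. The range of $\ip\cdot{\xi_i}$ on the segment therefore contains a multiple $\lambda$ of $w/12$ at distance at least $w/12$ from both ends. Note that $|\lambda|\le1$.

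Put $u(x)=\ip x{\xi_i}-\lambda\ip x\xi$ and $b_A=v/\ip v{\xi_i}$. Let $a_A$ be the zero of $u$ on the segment. Then $a_A\pm\frac w{12}b_A\in A$.

The points $q_A$ lie within $O(w)$ of one another, so only $O(1)$ pairs $(i,\lambda)$ occur. Group the sets by this pair. Apply Proposition~\ref{prop:sweep} to the groups in turn, at scale $w/12$, taking for $z_*$ one of the points $a_A$ of the group. The required value of $M$ grows from one group to the next, but the number of groups is bounded.
\end{proof}

\begin{lemma}[Arbitrary widths]\label{lem:all}
There is an absolute constant $w_0\in(0,1)$ with the following property. Consider a finite family of rooted sets with $|q_A-\xi|\le w_0$. If every run from $\xi/2$ has energy at most $w_0^2$, then some complete run ends within $\frac18$ of $\xi/2$.
\end{lemma}

\begin{proof}
First use Lemma~\ref{lem:wide} on the sets of width greater than $w_0$. Put $w_j=2^{-j}w_0$. We then treat the classes $w_j<\ell(A)\le2w_j$ for $j\ge1$, and finally the class $\ell(A)=0$. Between operations we maintain
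\begin{equation}\label{eq:inv}
\tfrac25\le|y|\le\tfrac12,\qquad\angle(y,\xi)\le\tfrac12 .
\end{equation}

Let $A$ be an unused set in the current class. Put $x=\Pi_Ay$ and $\delta=|y-x|$. The energy hypothesis gives $\delta\le w_0$, so $0<x_1\le\frac12$. By \eqref{eq:section},
\begin{equation}\label{eq:near}
|x-x_1q_A|\le2\ell(A).
\end{equation}
Since $2x_1q_A\in A$, we have $\ip{y-x}{2x_1q_A-x}\le0$. Hence
\[
|y|^2-|x|^2=\delta^2+2\ip{y-x}x\le\delta^2+4\ip{y-x}{x-x_1q_A}\le\delta^2+8\delta\,\ell(A).
\]

Call the step \emph{long} if $\delta\ge\ell(A)$. A long step lowers the squared norm by at most $9\delta^2$. Take long steps within the class for as long as possible. This exhausts the class of width zero.

In class $j$, every set left over has $\delta<\ell(A)$. By \eqref{eq:near}, $|y-x_1q_A|\le6w_j$, and so $\angle(y,q_A)\le30w_j$. Use Lemma~\ref{lem:wide} with $w=w_j$ on these sets.

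After each operation the direction is within $O(w_0)$ of some $q_A$, and hence of $\xi$. This error does not accumulate. The total loss of norm so far is $O(w_0^2+\sum_jw_j^2)=O(w_0^2)$. For small $w_0$, these two bounds preserve \eqref{eq:inv} and give the conclusion.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Work in $\R^4$ and normalize $\dist(p,\C)=1$. Choose $N$ so that among any $N$ unit vectors, two make an angle of at most $w_0/4$. Put $\epsilon=w_08^{-N}/100$. We show that some order has $G_\sigma>\epsilon^2$.

Suppose not. Every run from $p$ can be completed, so every such run has energy at most $\epsilon^2$. In particular, at each point of a run, every unused set is within distance $\epsilon$.

Fix one complete run $y_0,\dots,y_m$, and place the origin at $\Pi_\C y_m$. The norms $|y_k|$ decrease from at least $1$ to at most $\epsilon$, in steps of at most $\epsilon$. After time $k$ the run does not move away from $\Pi_\C y_k$. Therefore
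\begin{equation}\label{eq:far}
|y_k|\le|y_k-y_m|+\epsilon\le2\dist(y_k,\C)+\epsilon .
\end{equation}

For $1\le i\le N$, let $p_i$ be the first iterate of norm at most $8^{-i}$. Then $|p_i|\ge8^{-i}-\epsilon$. Choose $i<j$ with $\angle(p_i,p_j)\le w_0/4$, and put $\xi=\hat p_j$.

Every set $A$ still unused at $p_j$ contains a point $x_A$ within $\epsilon$ of $p_i$. By the choice of $\epsilon$,
\[
\angle(x_A,\xi)\le w_0/2,\qquad\ip{x_A}\xi\ge4|p_j| .
\]
Rescale by the factor $1/(2|p_j|)$, so that $p_j$ becomes $\xi/2$. The unused sets are then rooted, with $q_A=x_A/\ip{x_A}\xi$ and $|q_A-\xi|\le w_0$. Every run on them from $\xi/2$ has energy at most $\epsilon^2/(4|p_j|^2)\le w_0^2$.

Lemma~\ref{lem:all} thus completes the initial run up to $p_j$ in a new way. In the original scale, the new endpoint $y'$ satisfies $|y'-p_j|\le|p_j|/4$. By \eqref{eq:far},
\[
\dist(y',\C)\ge\frac{|p_j|-\epsilon}2-\frac{|p_j|}4>\epsilon .
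\]
This order has $G_\sigma>\epsilon^2$, a contradiction. The theorem holds with $c=\epsilon^2$.
\end{proof}

\section{Operational Playbook (Synopsis)}

\textbf{Report the order with the total.} The largest total over the orders tried is a valid lower bound. A small total for one order does not show that the constraints are cheap.

\textbf{Read standard orders with a logarithmic margin.} The unavoidable loss is at most $1+4\log_2m$ times the greedy total. A margin of this order can be needed even in the plane.

\textbf{Check the dimension before relying on reordering.} In dimension at most four, some order has a margin independent of $m$. From dimension five on, even exhaustive search may not find one.

\section{Discussion and Limitations}

The constant $c$ given by the proof is extremely small, and we have not tried to optimize it. The order is chosen using a feasible point, so the theorem is a statement about what the decomposition can certify. It does not give a faster way to compute the loss.

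The proof uses Euclidean angles. We do not know whether the critical dimension is also four for general smooth potentials with geodesically convex constraints. The optimal constants in dimensions two, three and four also remain open.

\section{Conclusion}

For quadratic loss, the best sequential decomposition recovers a fixed fraction of the unavoidable loss exactly when the prediction space has dimension at most four. In every higher dimension, the worst-case fraction for $m$ constraints has order $1/\log m$.

\paragraph{Keywords.} Successive projections; ordering effects; loss decomposition; rearrangement; critical dimension; space-filling curves.

\begin{thebibliography}{99}

\bibitem{Yi}
D.~Yi.
\newblock Latency and ordering effects in online decisions.
\newblock arXiv:2511.13060, 2025.

\bibitem{GPR}
L.~G. Gubin, B.~T. Polyak, and E.~V. Raik.
\newblock The method of projections for finding the common point of convex sets.
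\newblock \emph{USSR Computational Mathematics and Mathematical Physics}, 7, 1967.

\bibitem{Sakai}
M.~Sakai.
\newblock Strong convergence of infinite products of orthogonal projections in Hilbert space.
\newblock \emph{Applicable Analysis}, 59, 1995.

\bibitem{KKM}
B.~Kirchheim, E.~Kopeck\'a, and S.~M\"uller.
\newblock Do projections stay close together?
\newblock \emph{Journal of Mathematical Analysis and Applications}, 350:859--871, 2009.

\bibitem{GT}
C.~S. G\"unt\"urk and N.~T. Thao.
\newblock Unrestricted iterations of relaxed projections in Hilbert space: Regularity, absolute convergence, and statistics of displacements.
\newblock arXiv:1901.07516.

\bibitem{BT}
H.~H. Bauschke and T.~T. Tung.
\newblock The G\"unt\"urk--Thao theorem revisited: Polyhedral cones and limiting examples.
\newblock arXiv:2601.07002.

\bibitem{BK}
P.~A. Borodin and E.~Kopeck\'a.
\newblock Convergence of remote projections onto convex sets.
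\newblock arXiv:2312.17574.

\bibitem{Tsipory}
M.~Tsipory, R.~Levinstein, I.~Evron, M.~Kong, D.~Needell, and D.~Soudry.
\newblock Are greedy task orderings better than random in continual linear regression?
\newblock \emph{NeurIPS}, 2025. arXiv:2510.19941.

\bibitem{Attia}
A.~Attia, M.~Schliserman, U.~Sherman, and T.~Koren.
\newblock Fast last-iterate convergence of SGD in the smooth interpolation regime.
\newblock arXiv:2507.11274.

\bibitem{SK}
M.~Schliserman and T.~Koren.
\newblock Near-optimal last-iterate convergence of SGD in the smooth interpolation regime.
\newblock arXiv:2610.25469.

\bibitem{SZ}
O.~Shamir and T.~Zhang.
\newblock Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes.
\newblock \emph{ICML}, 2013.

\bibitem{Newman}
D.~J. Newman.
\newblock \emph{A Problem Seminar}.
\newblock Springer, 1982.

\bibitem{BM}
B.~Bollob\'as and A.~Meir.
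\newblock A travelling salesman problem in the $k$-dimensional unit cube.
\newblock \emph{Operations Research Letters}, 11, 1992.

\bibitem{Sagan}
H.~Sagan.
\newblock \emph{Space-Filling Curves}.
\newblock Springer, 1994.

\bibitem{PB}
L.~K. Platzman and J.~J. Bartholdi III.
\newblock Spacefilling curves and the planar travelling salesman problem.
\newblock \emph{Journal of the ACM}, 36, 1989.

\bibitem{Young}
L.~C. Young.
\newblock An inequality of the H\"older type, connected with Stieltjes integration.
\newblock \emph{Acta Mathematica}, 67, 1936.

\bibitem{Zust}
R.~Z\"ust.
\newblock Some results on maps that factor through a tree.
\newblock \emph{Analysis and Geometry in Metric Spaces}, 3, 2015.

\bibitem{McShane}
E.~J. McShane.
\newblock Extension of range of functions.
\newblock \emph{Bulletin of the American Mathematical Society}, 40, 1934.

\end{thebibliography}
\end{document}
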